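# EXACT BOOTSTRAP SAMPLING FOR REGENERATIVE SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The percentile bootstrap interval for a steady-state mean calls for draws from a distribution that simulation ordinarily only approximates, because each mean is estimated with noise and initial bias. We study when this distribution can be sampled *exactly* from finitely many regenerative cycles. Under known moment bounds on the cycles, we characterize the weakly compact classes of distributions for which this is possible. Suppose further that, on a suitable scale, the distribution has a positive density with known $\beta$-Hölder and tail bounds. Then, in any parameter dimension and for any $\varepsilon>0$, $B$ independent exact draws take at most $B^{\kappa+\varepsilon}$ cycles with probability tending to one, where $\kappa=1+2/\max\{\beta,2\beta-1\}$. No sampler that observes only the rewards and lengths of independent cycles has a smaller exponent. Approximate sampling has the strictly smaller optimal exponent $1+1/\beta$. The cost of one exact draw has optimal tail exponent $\beta/(2\beta+2)$, so its worst-case mean is infinite.

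## 1 INTRODUCTION

A stochastic simulation is driven by input distributions fitted to finitely many observations. The fitting error carries over to the performance measure, and input uncertainty quantification accounts for it, usually by a confidence interval (CI). The percentile bootstrap is the most direct method. One resamples the input parameter $B$ times, evaluates the performance measure at each resample, and reports two order statistics.

This paper concerns the middle step. A steady-state mean cannot be evaluated by a finite simulation, so it is replaced by an estimate. The noise in that estimate widens the CI, and its initial bias shifts the CI.

Barton and Schruben (2001) build bootstrap CIs from such estimates, and Barton et al. (2018) counter the resulting overcoverage by shrinkage. For regenerative models, He et al. (2023, 2024) reduce both errors by pooling cycles from neighboring parameters. Their nearest neighbor estimator deteriorates with the parameter dimension, and their remedy requires likelihood ratios. The same difficulty arises throughout nested simulation, where the object of interest is the distribution of a conditional expectation. That literature estimates its probabilities and quantiles (Gordy and Juneja 2010; Broadie et al. 2011; Giles and Haji-Ali 2019) or its density (Steckley et al. 2016).

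These methods make the effect of simulation error small. We ask whether it can be made zero. Although the steady-state mean cannot be computed at any single parameter, we show that under suitable conditions its bootstrap distribution can be sampled exactly. The resulting CI has the same distribution as the one an analyst with unlimited computing power would report. We know of no earlier exact sampler for the distribution of a conditional expectation that is available only through noisy simulation.

All our results assume known moment bounds on the cycles. Theorem 1 gives a necessary and sufficient condition for exact sampling over a weakly compact class of distributions. For positive densities with known smoothness and tail bounds, Theorems 2 and 3 find the optimal cost exponents for one draw and for $B$ draws. The exponent for $B$ draws tends to one as the smoothness grows, whatever the dimension. Proposition 1 shows that exactness nevertheless has a polynomial price, even when rare long runs are disregarded. The lower bounds apply to samplers that see only the rewards and lengths of independent cycles.

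Our constructions use Bernoulli factories, which originate with Asmussen et al. (1992) and Keane and O'Brien (1994). We borrow increasing lower envelopes from Nacu and Peres (2005), the linear factory from Huber (2016), and the Bernoulli race from Dughmi et al. (2017). Blanchet and Zhang (2020) combine factories with density estimators to sample diffusions exactly. A gap between exact and approximate sampling, and the device of restricting to a typical set and repairing the remainder, appear in an information-theoretic setting in Yu and Tan (2020).

Section 2 formulates the problem and Section 3 describes the samplers. Section 4 states the results, and Section 5 applies them to a queue. Proofs are in Appendix A.

## 2 PROBLEM STATEMENT

We condition on the input data. Let $\pi$ be the bootstrap distribution of the input parameter, an atomless law on a Borel set $\Theta\subset\mathbb R^d$. A draw $\tilde\theta\sim\pi$ is called a *scenario*. A *model* assigns to each $\theta$ the law of the reward $Y$ and length $A>0$ of a regenerative cycle. The steady-state mean is
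$$\eta(\theta)=\mathbb E[Y|\theta]/a(\theta),\qquad a(\theta)=\mathbb E[A|\theta].$$
Our target is the law $\nu$ of $\eta(\tilde\theta)$. The map $\eta$ need only be measurable.

**Assumption 1** For a known $M\ge3$ and all $\theta$, we have $a(\theta)\ge1/M$ and $\mathbb E[\exp\{(A+|Y-\eta(\theta)A|)/M\}\,|\,\theta]\le M$.

Let $\bar Y$ and $\bar A$ be averages over $r$ cycles at $\theta$, and let $0<u\le1$. By Bernstein's inequality, with probability at least $1-4e^{-cru^2}$,
$$|\bar Y-\eta\bar A|\le ua/2\quad\text{and}\quad|\bar A-a|\le a/2,\qquad\text{so that}\quad|\bar Y/\bar A-\eta|\le u.\tag{1}$$

A *sampler* repeatedly chooses a parameter and observes $(Y,A)$ for a fresh cycle at that parameter. After $T$ cycles it stops and returns $V\in\mathbb R^B$. Its decisions are measurable functions of the past observations and a random seed. It is *exact* over a class of models if, in every model of the class, $T<\infty$ almost surely and $V\sim\nu^{\otimes B}$. Its cost is $T$; other computation is not counted.

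For the cost analysis, we assume that $\eta$ ranges over a known interval $I$, equal to $\mathbb R$, $(0,\infty)$ or $(0,b)$. Let the link $\Lambda:I\to\mathbb R$ be $y$, $\log y$ or $\log\{y/(b-y)\}$, respectively. Let $f$ be the density of $\xi=\Lambda(\eta(\tilde\theta))$. Sampling from $f$ is equivalent to sampling from $\nu$. Fix $\beta>0$ and put $s=\lceil\beta\rceil-1$.

**Assumption 2** The density $f$ belongs to the class $\mathcal F$ of positive, $s$ times differentiable densities on $\mathbb R$ such that $\int e^{2|x|}f(x)\,dx\le M$ and
$$|f^{(i)}(x)|\le Mf(x)\quad(1\le i\le s),\qquad|f^{(s)}(z)-f^{(s)}(x)|\le Mf(x)|z-x|^{\beta-s}\quad(|z-x|\le1).\tag{2}$$

Condition (2) is preserved under mixtures. It can therefore be checked along one coordinate of $\tilde\theta$, conditionally on all the others.

## 3 PROPOSED SAMPLERS

We first build a *basic sampler* whose output density is very close to a smoothed version of $f$. We then correct it in two ways, one for a single draw and one for a batch.

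Let $K^0$ be an even $C^\infty$ function supported on $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,s$. Let $K=2K^0-K^0*K^0$ be its twicing kernel (Newey et al. 2004). Write $K_h=K(\cdot/h)/h$, define $K_h^0$ likewise, and let $f_h=K_h*f$. Since $K$ takes negative values, $f_h$ cannot be sampled by adding noise.

Fix $0<\varepsilon<\min\{1,1/\beta\}$. The basic sampler has a large size parameter $S$ and a bandwidth $h$, with
$$L=\lceil S^\varepsilon\rceil,\qquad R=\log S,\qquad S^{-2-1/\beta}\le h\le1/L.\tag{3}$$

**Screening.** As in Broadie et al. (2011), we spend little effort on scenarios that are far from a point of interest. Let $j_{\max}$ be the least $j$ with $2^{-j}\le he^{-R-2}/L$. To screen a scenario against a window $W\subset\mathbb R$, do the following for $j=1,2,\dots$

1. Run $4^jL$ fresh cycles and compute $\hat\eta=\bar Y/\bar A$. Set $w=2^{-j}$.
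2. If $\hat\eta\in I$ and $w\le he^{-|\Lambda(\hat\eta)|}/L$, stop. The scenario is *located* at $\hat\xi=\Lambda(\hat\eta)$.
3. Otherwise, discard the scenario if $[\hat\eta-w,\hat\eta+w]$ misses $\Lambda^{-1}(W)$ or if $j=j_{\max}$.

A scenario is a *hit at $x$* if screening against $W=[x-2h,x+2h]$ locates it at a point of $W$.

**Scoring a hit.** Let $\Psi(y)=K((x-\Lambda(y))/h)$, extended by zero outside $I$. We want a nearly unbiased estimate of $\Psi(\eta)$. At the stage $j$ where the hit was located, run $L+1$ fresh batches of $4^jL$ cycles, indexed by $0,\dots,L$. Form
$$\frac{\bar Y_0-\hat\eta\bar A_0}{M^2}\sum_{l=0}^{L}\prod_{i=1}^{l}\Big(1-\frac{\bar A_i}{M^2}\Big)\tag{4}$$
and clip it to $[-4w,4w]$. This estimates $\eta-\hat\eta$, with the ratio bias removed by a geometric series as in Moka et al. (2019). Let $D_1,\dots,D_q$ be independent copies of the clipped value, where $q=\lceil2/\varepsilon\rceil$. The *score* of the hit is
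$$\hat K=\sum_{i=0}^{q}\frac{\Psi^{(i)}(\hat\eta)}{i!}D_1\cdots D_i.$$

**Basic sampler.** Repeat the following attempt until it succeeds.

1. Screen a fresh scenario against $\mathbb R$. If it is located, draw $X$ uniformly from $[\hat\xi-2h,\hat\xi+2h]$. Continue only if $|X|\le R$ and the cycles just used would have made the scenario a hit at $X$.
2. Screen fresh scenarios until $L$ hits at $X$ have been found, and score these hits.
3. Return $X$ with probability equal to the average score, clipped to $[0,1]$.

Let $P(x)$ be the probability of a hit at $x$. Let $\alpha(x)$ be the probability that Steps 2 and 3 return $X$, given $X=x$, and let $\bar\alpha$ be the success probability of an attempt. A hit at $x$ is located at the same point when screened against $\mathbb R$. Hence the points that survive Step 1 have subdensity $P(x)/(4h)$, and the output density is
$$g(x)=\frac{P(x)\alpha(x)}{4h\bar\alpha},\qquad|x|\le R.\tag{5}$$

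**Single-draw sampler.** Let $g_k$ be (5) with $h=2^{-k}$ and $S=2^{k\beta}$. Put $\delta_k=C_0 2^{-k\beta}$ and $u_k=(1-\delta_k)g_k$, and choose first $C_0$ and then $k_0$ large. With probability $1-\delta_{k_0}$, return a draw from $g_{k_0}$. Otherwise select level $k>k_0$, with overall probability $\delta_{k-1}-\delta_k$. At level $k$, draw $x\sim g_k$ and reject it with probability $u_{k-1}(x)/u_k(x)$, repeating until a draw is kept.

**Batch sampler.** For large $B$, take $S=B$, $h=B^{-1/\max\{\beta,2\beta-1\}}/L$ and $\delta=1/\log B$. Define
$$G=\Big\{v\in[-R,R]^B:\ \sum_{i=1}^B\Big(\frac{\phi_h(v_i)}{\phi(v_i)}-1\Big)\le\frac\delta4\ \text{ for every }\phi\in\mathcal F\Big\}.$$
This closed set does not depend on the model.

1. Draw $V\sim g^{\otimes B}$. If $V\in G$, return it with probability $1-\delta$.
2. If nothing was returned, draw $v\sim f^{\otimes B}$ with the single-draw sampler. Reject it with probability
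$$z(v)=(1-\delta)\,\mathbb 1\{v\in G\}\prod_{i=1}^B\frac{g(v_i)}{f(v_i)},\tag{6}$$
repeating until a vector is kept.

The rejection probabilities in both samplers are unknown. The proofs show how to flip coins with exactly these probabilities.

## 4 ASYMPTOTIC ANALYSIS

Section 4.1 determines when exact sampling is possible, and Section 4.2 determines its cost. The constants $c$ and $C$, and those in $\mathcal O(\cdot)$, depend only on $\beta$, $M$, $\Lambda$, $K^0$ and $\varepsilon$. In particular, they do not depend on $d$.

### 4.1 Analysis on the existence of exact samplers

Fix a class of models. A real function $z$ of the model is *estimable* if, for each $u>0$, some almost surely terminating procedure returns $\hat z$ with $\mathbb P(|\hat z-z|>u)\le u$ in every model of the class. The next lemma adapts the construction of Keane and O'Brien (1994).

**Lemma 1** Suppose $z$ is estimable and takes values in $[u,1-u]$ for a known $u>0$. Then some almost surely terminating procedure returns 1 with probability exactly $z$.

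**Theorem 1** Let $\mathcal N$ be a weakly compact set of laws on $\mathbb R$. Consider all models that satisfy Assumption 1 and have $\nu\in\mathcal N$. An exact sampler over these models exists if and only if there are a probability measure $\mu$ and a Borel function $p:\mathcal N\times\mathbb R\to(0,\infty]$ such that

(i) $\nu(dx)=p(\nu,x)\,\mu(dx)$ for every $\nu\in\mathcal N$, and

(ii) $p(\cdot,x)$ is lower semicontinuous for every $x$.

Thus any weakly compact, equicontinuous family of positive densities can be sampled exactly, however poor its modulus of continuity.

The theorem also explains why prior knowledge is needed. By (i), all laws in $\mathcal N$ have the same null sets, so the support must be known. By (ii) and dominated convergence, weak convergence in $\mathcal N$ implies convergence in total variation. Smoothness without a known bound is therefore not enough, since ever faster oscillations can converge weakly without converging in total variation.

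### 4.2 Analysis on the simulation cost

In this subsection, exactness and uniformity refer to all models satisfying Assumptions 1 and 2.

**Lemma 2** Under (3), for all large $S$, we have $g(x)=f_h(x)\{1+\mathcal O(S^{-2})\}$ uniformly in $|x|\le R$. The basic sampler uses $\mathcal O(L^5h^{-2})$ cycles on average.

The lower bounds below require $M\ge M_0$, where $M_0$ depends only on $\beta$. Those in Theorems 2 and 3 hold at one fixed model $\mathbb P_0$. In that model $\eta$ is a smooth increasing function of a known scalar summary of $\theta$, a setting favorable to pooling.

**Theorem 2** Let $B=1$ and $\gamma=\beta/(2\beta+2)$.

(i) For every $\gamma'<\gamma$ and small enough $\varepsilon$, the single-draw sampler is exact and $\mathbb P(T>n)\le Cn^{-\gamma'}$ for all $n\ge1$.

(ii) If $M\ge M_0$, every exact sampler has $\limsup_{n\to\infty}n^\gamma\,\mathbb P_0(T>n)>0$. In particular, $\mathbb E_0[T]=\infty$.

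Because $\gamma<1/2$, repeating a single-draw sampler is a poor way to obtain a bootstrap sample. The batch sampler confines all corrections to one rare event.

**Lemma 3** In Step 1 of the batch sampler, $\mathbb P(V\notin G)\to0$ uniformly as $B\to\infty$.

**Theorem 3** Let
$$\kappa=\begin{cases}1+2/\beta,&0<\beta\le1,\\(2\beta+1)/(2\beta-1),&\beta\ge1.\end{cases}$$

(i) The batch sampler is exact for all large $B$, and $\mathbb P(T>B^{\kappa+8\varepsilon})\to0$ uniformly as $B\to\infty$.

(ii) If $M\ge M_0$ and $n_B=o(B^\kappa)$, every sequence of exact samplers of $B$ draws has $\mathbb P_0(T\le n_B)\to0$.

For $\beta=2$ the optimal exponent is $5/3$. If bounds are known for every order of smoothness, the cost per draw can be made smaller than any given power of $B$, with probability tending to one. Part (i) controls the probability of entering Step 2. For the duration of that step we claim only almost sure finiteness.

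Finally, we compare exact sampling with sampling up to a vanishing error.

**Proposition 1** Some sampler uses at most $B^{1+1/\beta+8\varepsilon}$ cycles and has an output law whose total variation distance from $\nu^{\otimes B}$ tends to zero uniformly. If $M\ge M_0$, then for samplers limited to $o(B^{1+1/\beta})$ cycles, the worst-case distance has lower limit at least $1/2$.

Since $\kappa>1+1/\beta$ for every $\beta$, exactness changes the exponent. An approximate sampler has to be nearly right for each fixed model. An exact sampler has to be right even for a model chosen after its output is seen, and the proof of Theorem 3(ii) makes such a choice.

## 5 QUEUEING EXAMPLE

We revisit the $M/M/1/10$ example of He et al. (2023) analytically. We have not optimized the constants in our samplers and report no experiments.

The measure $\eta\in(0,10)$ is the mean number in system. The rates are estimated by maximum likelihood from $m\ge3$ interarrival times and $m$ service times, and $\pi$ is the parametric bootstrap. Let $t$ be the logarithm of the traffic intensity, with true, fitted and bootstrapped values $t^c$, $\hat t$ and $\tilde t$.

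Regenerate at the empty state when $t\le0$ and at the full state otherwise. Multiply $(Y,A)$ by the smaller of the two rates, which leaves $\eta$ unchanged. A cycle length is then a unit exponential plus a time that is stochastically at most a busy period of the queue with both rates one. As $|Y-\eta A|\le10A$, Assumption 1 holds.

With the logit link,
$$\xi=\log\sum_{i=0}^{10}ie^{it}-\log\sum_{i=0}^{10}(10-i)e^{it}.$$
The derivatives of $\xi$ in $t$ are differences of cumulants of bounded variables, so each is bounded. The first derivative is positive and tends to one at $\pm\infty$, and $\xi-t$ is bounded. The density of $\tilde t-\hat t$ at $x$ is proportional to $\cosh(x/2)^{-2m}$. A change of variables gives Assumption 2 for every $\beta$, with $M$ depending on $\beta$, $m$ and $\hat t$.

The variable $t^c-\hat t$ has the same symmetric law as the bootstrap increments $\tilde t-\hat t$ and is independent of them. Since $\eta$ increases in $t$, the rank of the true mean among itself and $B$ exact draws from $\nu$ is uniform. Therefore, over both the data and the simulation,
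$$\mathbb P\big(V_{(k)}\le\eta(\theta^c)\le V_{(B+1-k)}\big)=1-\frac{2k}{B+1},\qquad1\le k\le B/2,$$
where $\theta^c$ is the true parameter. With $B=999$ and $k=25$, the coverage is exactly 95% for every $m\ge3$. In general, exact sampling reproduces the coverage of the ideal bootstrap, including any error that the bootstrap itself makes.

## A PROOFS

### A.1 Proof of Lemma 1

We may assume $u\le1/8$. Put $z_1=z$. Suppose $z_j$ is estimable with values in $[u,1-u]$. Let $\Pi_j$ be the procedure that estimates $z_j$ with tolerance $u$ and returns $\mathbb 1\{\hat z_j>1/2\}$. Its success probability $b_j$ is estimable by repetition. Hence $z_{j+1}=(4z_j-b_j)/3$ is estimable.

If $z_j<3/8$, then $b_j\le u$ and $z_{j+1}\in[u,1/2]$. If $z_j>5/8$, then $b_j\ge1-u$ and $z_{j+1}\in[1/2,1-u]$. Otherwise $z_{j+1}\in[1/6,5/6]$. The induction therefore continues, and $z=\sum_{j\ge1}\frac14(\frac34)^{j-1}b_j$. Draw $j$ with these geometric weights and run $\Pi_j$. ∎

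### A.2 Proof of Theorem 1

It suffices to treat $B=1$.

*Sufficiency.* Let $\operatorname{dist}$ be the Lévy metric. Compute $\bar Y/\bar A$ from many cycles at each of many scenarios. By (1) and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law of these ratios converges in probability to $\nu$ in this metric, uniformly over models. By compactness, every continuous function of $\nu\in\mathcal N$ is estimable: evaluate it at the nearest point of a fine finite net. Lemma 1 then provides a coin for every continuous function from $\mathcal N$ to $(0,1)$.

Set $p_0=0$ and, for $k\ge1$,
$$p_k(\nu,x)=(1-2^{-k})\inf_{\nu'\in\mathcal N}\big[\min\{p(\nu',x),k\}+k\operatorname{dist}(\nu,\nu')\big].$$
This function is $k$-Lipschitz in $\nu$ and smaller than $k$. It is positive, because $p(\cdot,x)$ attains its minimum. It increases strictly with $k$, and its limit is $p$ by (ii).

As an infimum of a Borel function, $p_k(\nu,\cdot)$ is universally measurable. After deleting one $\mu$-null set, it is Borel for all $k$ and a countable dense set of $\nu$, and hence for all $\nu$.

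The masses $m_k(\nu)=\int p_k(\nu,x)\,\mu(dx)$ are continuous in $\nu$ and increase strictly to one. For $k=1,2,\dots$, flip a coin of probability $(m_k-m_{k-1})/(1-m_{k-1})$, and stop at the first success. This selects $k$ with probability $m_k-m_{k-1}$. Then propose $x\sim\mu$ and accept it with probability $(p_k-p_{k-1})(\nu,x)/k$, repeating until acceptance. Every coin used is a continuous function from $\mathcal N$ to $(0,1)$. The output has $\mu$-density $\sum_k(p_k-p_{k-1})=p(\nu,\cdot)$.

*Necessity.* Since $\pi$ is atomless, there is a measurable $U:\Theta\to(0,1)$ with $U(\tilde\theta)$ uniform. Let $Q_\nu$ be the quantile function of $\nu$, with $Q_\nu(0)=0$. For $u\in[0,1)$, consider the model
$$A=1,\qquad Y\sim N\big(Q_\nu((U(\theta)+u)\bmod1),\,1\big).$$
It satisfies Assumption 1 and has target $\nu$. Choose $u$ uniformly at random. An exact sampler still terminates, and its output still has law $\nu$.

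Let $\varphi$ be the standard normal density. The transcript, consisting of the seed and the observations, has likelihood
$$\ell_\nu=\int_0^1\prod_{i\le T}\varphi\big(Y_i-Q_\nu((U(\theta_i)+u)\bmod1)\big)\,du>0.$$
Weak convergence implies almost everywhere convergence of quantile functions, so $\ell_\nu$ is continuous in $\nu$. Fix $\mu\in\mathcal N$ and define
$$p(\nu,x)=\mathbb E_\mu[\ell_\nu/\ell_\mu\mid V=x],$$
using one regular conditional distribution for all $\nu$. This function is positive and Borel. Exactness gives (i), and Fatou's lemma gives (ii). ∎

### A.3 Proof of Lemma 2

Call a quantity *negligible* if it is uniformly smaller than every negative power of $S$ as $S\to\infty$.

*Preliminaries.* By (2), the functions $z\mapsto f(x+z)/f(x)$ on $[-2,2]$ are bounded away from zero and have bounded $\beta$-Hölder norm, uniformly in $f\in\mathcal F$ and $x$. Ratios of two members of $\mathcal F$ inherit this property. For any $\phi$ with this property, Taylor's theorem gives
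$$|\phi-K_h^0*\phi|\le Ch^\beta\phi.\tag{7}$$
Since $f-f_h=(f-K_h^0*f)-K_h^0*(f-K_h^0*f)$, we obtain $f_h=f\{1+\mathcal O(h^\beta)\}$.

The tail bound places half of the mass of $f$ in a fixed interval. Moving from that interval in unit steps gives $f(x)\ge ce^{-C|x|}$. Thus $hf(x)\ge S^{-C}$ for $|x|\le R$.

Each of the three links satisfies, with $x=\Lambda(y)$,
$$|\Lambda^{(i)}(y)|\le C_ie^{i|x|}\quad(i\ge1),\qquad|\Lambda^{-1}(z)-y|\ge ce^{-|x|}\min\{1,|z-x|\}.\tag{8}$$
In particular, if $|y'-y|\le ue^{-|x|}$ with $u<c$, then $y'\in I$ and $|\Lambda(y')-x|\le u/c$.

*Hits.* Call a screening *good* if $|\hat\eta-\eta|\le w$ at every stage it runs. By (1) and $j_{\max}=\mathcal O(\log S)$, it fails to be good with negligible probability.

In a good screening, (8) shows that a located scenario has $|\hat\xi-\xi|\le h/2$. It also shows that the location test succeeds at any stage with $w\le he^{-|\xi|-1}/L$. Moreover, the window test never discards a scenario with $\xi\in W$. Hence, for $|x|\le R$ and a good screening,
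$$|\xi-x|\le3h/2\ \Longrightarrow\ \text{hit at }x\ \Longrightarrow\ |\xi-x|\le5h/2.\tag{9}$$
It follows that
$$3-o(1)\le\frac{P(x)}{hf(x)}\le5+o(1).\tag{10}$$

*Scores.* Condition on a hit with a good screening. The mean of (4) is $(\eta-\hat\eta)\{1-(1-a/M^2)^{L+1}\}$. Jensen's inequality gives $1/M\le a\le M\log M\le M^2/2$, so this mean differs negligibly from $\eta-\hat\eta$.

Outside an event of negligible probability, (1) holds with $u=w$ in all batches. Then $|\bar Y_0-\hat\eta\bar A_0|\le2wa$ and the sum in (4) lies in $[0,2M^2/a]$, so no clipping occurs. For large $L$, each factor $1-\bar A_i/M^2$ has second moment at most one, so (4) has second moment $\mathcal O(L^2)$. By the Cauchy–Schwarz inequality, $\mathbb E[D_i]-(\eta-\hat\eta)$ is negligible.

By (8), $\|\Psi^{(i)}\|_\infty\le C_i(e^{|x|}/h)^i$. For every hit, good or not, this gives $w^i\|\Psi^{(i)}\|_\infty=\mathcal O(L^{-i})$ for $i\le q+1$, and so $|\hat K|\le C$. For a good hit, independence and Taylor's theorem show that the conditional mean of $\hat K$ is $\Psi(\eta)+\mathcal O(S^{-2})$.

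By (9), a good screening with $\Psi(\eta)\ne0$ is a hit. Also $\mathbb E[\Psi(\eta(\tilde\theta))]=hf_h(x)$. Therefore
$$\mathbb E[\hat K\mid\text{hit at }x]=\frac{hf_h(x)}{P(x)}+\mathcal O(S^{-2}),$$
which lies in $[1/6,1/2]$ by (10). By Hoeffding's inequality, clipping the average of $L$ scores changes its mean negligibly. Thus $P(x)\alpha(x)=hf_h(x)\{1+\mathcal O(S^{-2})\}$.

Finally, $\int f_h=1$ and $\int_{|x|>R}|f_h|\le Ce^{-2R}=CS^{-2}$. Hence $\bar\alpha=1/4+\mathcal O(S^{-2})$, and (5) gives the first claim.

*Cost.* Put $\varrho(u)=\max\{h,\min\{1,|u|\}\}$. A good screening against $[x-2h,x+2h]$ stops with $w\ge ce^{-|\xi|}\varrho(\xi-x)/L$. For $|\xi-x|\le4h$ this follows from the location test. Otherwise it follows from the window test and (8).

Screening and scoring together use $\mathcal O(L^2w^{-2})$ cycles, which is always at most $S^C$. Let $N(x)$ be their expected cost per scenario. Since $R\le1/h$ for large $S$,
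$$\int_{-R}^RN(x)\,dx\le1+CL^4\int e^{2|z|}f(z)\int_{-R}^R\frac{dx}{\varrho(z-x)^2}\,dz\le\frac{CL^4}{h}.\tag{11}$$
By Wald's identity, Step 2 at $x$ costs $LN(x)/P(x)$ on average. Integrating against $P(x)/(4h)$ gives $\mathcal O(L^5h^{-2})$. By the location test, Step 1 costs $\mathcal O(L^3h^{-2}\mathbb E[e^{2|\xi|}])$ on average. The expected number of attempts is bounded, which proves the second claim. ∎

### A.4 Proof of Theorem 2

*(i)* Subscripts indicate the level. By Lemma 2, $g_k=f\{1+\mathcal O(2^{-k\beta})\}$ on $[-R_k,R_k]$. For large $C_0$ and $k>k_0$, it follows that
$$u_{k-1}(x)/u_k(x)\le1-2^{-k\beta},\qquad|x|\le R_k.\tag{12}$$
Thus $u_k$ increases to $f$. Level $k$ contributes the subdensity $u_k-u_{k-1}$, so the output has density $f$. That level needs $\mathcal O(2^{k\beta})$ proposals on average.

It remains to construct the rejection coin for $|x|\le R_{k-1}$, as its probability is zero elsewhere. We use the following result of Huber (2016). Given known $C'>1$ and $u\in(0,1)$, and a coin of unknown probability $b$ with $C'b\le1-u$, one can flip a $C'b$-coin using at most $9.5C'/u$ flips on average.

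This result yields reciprocals. If $b\ge1/8$, it provides a coin of probability $b'=1-\frac{16}{15}(1-b)$. Repeat the following round: return 1 with probability $1/16$, and otherwise return 0 if the $b'$-coin succeeds. The result is a $1/(16b)$-coin, obtained with $\mathcal O(1)$ flips on average.

Next, repeatedly pick level $k-1$ or $k$ with equal probability and screen a fresh scenario, until a hit at $x$ occurs. Level $k-1$ wins this race with probability $\chi=P_{k-1}(x)/\{P_{k-1}(x)+P_k(x)\}$. By (5),
$$\frac{u_{k-1}(x)}{u_k(x)}=\frac{1-\delta_{k-1}}{2(1-\delta_k)}\cdot\frac{\chi}{1-\chi}\cdot\frac{\alpha_{k-1}(x)}{\alpha_k(x)}\cdot\frac{\bar\alpha_k}{\bar\alpha_{k-1}}.$$
We have coins for all the unknown quantities on the right. By Section A.3, the three unknown denominators are at least $1/8$. We can therefore flip a coin with $16^{-3}$ times the required probability. By (12), Huber's result converts it into the required coin with $\mathcal O(2^{k\beta})$ flips on average.

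For $j\in\{k-1,k\}$, (10) gives $g_k(x)\le C2^kP_j(x)$. Together with (11), this shows that each underlying flip costs $\mathcal O(L_k^54^k)$ cycles when averaged over $x\sim g_k$. By Wald's identity, level $k$ has expected cost $\mathcal O(2^{k(2\beta+2+5\beta\varepsilon)})$. Markov's inequality now gives
$$\mathbb P(T>n)\le C\sum_{k\ge k_0}2^{-k\beta}\min\{1,2^{k(2\beta+2+5\beta\varepsilon)}/n\}\le Cn^{-\beta/(2\beta+2+5\beta\varepsilon)}.$$

*(ii)* We first define the models used in all the lower bounds. Let $f_0$ be a positive $C^\infty$ density that is constant on $[0,1]$ and proportional to $e^{-3|x|}$ for large $|x|$. Fix a nonzero $C^\infty$ function $\psi$ with support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1$. For a large integer $J$, put $\tau=J^{-\beta}$, $\psi_j(x)=\psi(Jx-j+1)$ and
$$f_\omega=f_0\Big(1+\tau\sum_{j=1}^J\omega_j\psi_j\Big),\qquad\omega\in\{-1,0,1\}^J.$$
These densities belong to $\mathcal F$ when $M\ge M_0(\beta)$. Let $F_\omega$ be their distribution functions. With $U$ as in Section A.2, define $\mathbb P_\omega$ by
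$$A=1,\qquad Y\sim N(\eta_\omega(\theta),1),\qquad\eta_\omega=\Lambda^{-1}\circ F_\omega^{-1}\circ U.$$
We express the sampler's output on the link scale, so that its target is $f_\omega^{\otimes B}$.

The functions $F_\omega$ and $F_0$ agree at the points $j/J$ and differ by at most $\tau/J$. Consequently, $\eta_\omega-\eta_0=\sum_j\Delta_{j,\omega_j}$, where $\Delta_{j,0}=0$ and functions with different $j$ have disjoint supports. All of them are bounded by $\Delta=C\tau/J$.

An exact sampler terminates under every $\mathbb P_\omega$. The likelihood ratio $\mathcal L_\omega$ of its transcript against $\mathbb P_0$ therefore satisfies
$$\log\mathcal L_\omega\ge\sum_{i\le T}(\eta_\omega-\eta_0)(\theta_i)\,e_i-\Delta^2T/2,\tag{13}$$
where the $e_i=Y_i-\eta_0(\theta_i)$ are independent standard normal innovations under $\mathbb P_0$.

Now suppose that $\mathbb P_0(T>n)=o(n^{-\gamma})$. Take $\omega=(1,\dots,1)$ and let $Z$ be the sum in (13). The output laws under $\mathbb P_0$ and $\mathbb P_\omega$ are at total variation distance at least $c\tau$. Hence
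$$c\tau\le\mathbb E_0[(1-\mathcal L_\omega)^+]\le\mathbb E_0[\min\{1,|Z|+\Delta^2T\}].\tag{14}$$
For $0<u<1$, put $y=u^2/\Delta^2$. Chebyshev's inequality for the martingale stopped at $T\wedge\lfloor y\rfloor$ gives
$$\mathbb P_0(|Z|+\Delta^2T>2u)\le\mathbb P_0(T>y)+\mathbb E_0[T\wedge y]/y=:\zeta(y)\,y^{-\gamma}.$$
Here $\zeta$ is bounded and tends to zero at infinity. Since $2\gamma<1$, dominated convergence shows that the right side of (14) is at most
$$2\Delta^{2\gamma}\int_0^1\zeta(u^2/\Delta^2)\,u^{-2\gamma}\,du=o(\Delta^{2\gamma})=o(\tau)$$
as $J\to\infty$. This contradicts (14). ∎

### A.5 Proof of Lemma 3

Write $r_\phi=\phi_h/\phi-1$. By Section A.3, these functions have uniformly bounded $\beta$-Hölder norm and satisfy $\|r_\phi\|_\infty\le Ch^\beta$.

If $\beta\le1$, then $\sum_ir_\phi(V_i)\le CBh^\beta=CL^{-\beta}=o(\delta)$. Thus $V\in G$ always holds for large $B$.

Let $\beta>1$. We first bound the mean of $r_\phi(V_i)$, where $\phi$ may be far from the true density $f$. Since $K^0$ is even,
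$$\int r_\phi f=-\int(\phi-K_h^0*\phi)\Big(\frac f\phi-K_h^0*\frac f\phi\Big).$$
Fubini's theorem applies because $\phi(x)(f/\phi)(z)\le Cf(x)$ for $|x-z|\le1$. By (7), the integral is $\mathcal O(h^{2\beta})$. Lemma 2 gives $\int|g-f|=\mathcal O(h^\beta+B^{-2})$. Hence
$$\sup_{\phi\in\mathcal F}B\,\big|\mathbb E[r_\phi(V_1)]\big|\le CB(h^{2\beta}+B^{-2})=o(\delta).$$

For the fluctuations, we use two standard results (van der Vaart and Wellner 1996, Theorem 2.7.1, and Lemma 2.3.1 with Corollary 2.2.8). First, a bounded $\beta$-Hölder ball on a unit interval has uniform metric entropy at most $Cu^{-1/\beta}$ at radius $u$. On $[-R,R]$ the bound becomes $CRu^{-1/\beta}$. Second, consider a class bounded by $\sigma$ with uniform entropy $H(u)$. The expected supremum of its centered sums over $B$ i.i.d. points is at most $C\sqrt B\int_0^\sigma\sqrt{1+H(u)}\,du$. Therefore
$$\mathbb E\sup_{\phi\in\mathcal F}\Big|\sum_{i=1}^B\big(r_\phi(V_i)-\mathbb E[r_\phi(V_i)]\big)\Big|\le C\sqrt{RB}\,h^{\beta-1/2}=C\sqrt R\,L^{1/2-\beta}=o(\delta).$$
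Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 3

*(i)* For $v\in G$, Lemma 2 gives $\prod_ig(v_i)/f(v_i)\le\exp\{\delta/4+\mathcal O(1/B)\}$, and every factor is at least $1/2$. Thus, for large $B$ and in every model,
$$2^{-B-1}\le z(v)\le e^{-\delta/2},\qquad v\in G.$$

By the Arzelà–Ascoli theorem and the tail bound, $\mathcal F$ is weakly compact, and weak convergence in $\mathcal F$ implies pointwise convergence. As in Section A.2, $f(x)$ is therefore estimable. By (5), $g(x)$ is a function of three success probabilities, each estimable by repetition. All denominators have known positive lower bounds, so $z(v)$ is estimable. Lemma 1 supplies the coin for (6).

Step 1 returns a vector with subdensity $zf^{\otimes B}$. Step 2 is entered with probability $\int(1-z)f^{\otimes B}$. It terminates almost surely and returns a vector with density proportional to $(1-z)f^{\otimes B}$. The output therefore has density $f^{\otimes B}$.

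By Lemma 3, Step 2 is entered with probability at most $\delta+o(1)$. By Lemma 2, Step 1 has expected cost $\mathcal O(BL^5h^{-2})=\mathcal O(B^{\kappa+7\varepsilon})$. Markov's inequality proves (i).

*(ii)* Use the models of Section A.4, with $J=\lceil tB^{1/\max\{\beta,2\beta-1\}}\rceil$ for a fixed $t\in(0,1)$. Write $n=n_B$ and $k=\min\{B,J\}$. As $B\to\infty$,
$$\frac n{BJ^2}\to0,\qquad\tau\sqrt{kB}\to\lambda(t):=\begin{cases}t^{-\beta},&\beta<1,\\t^{1/2-\beta},&\beta\ge1.\end{cases}\tag{15}$$
For an output $v$, define
$$s_j(v)=\sum_{i=1}^B\psi_j(v_i),\qquad\omega_j(v)=-\operatorname{sign}s_j(v),\qquad\Gamma(v)=\tau\sum_{j=1}^J|s_j(v)|.$$
The vector $\omega(v)$ has at most $k$ nonzero entries. It is chosen to make $v$ unlikely: since $1+x\le e^x$,
$$\prod_if_{\omega(v)}(v_i)\le e^{-\Gamma(v)}\prod_if_0(v_i).$$
Exactness in every model $\mathbb P_\omega$ now gives, for any $y>0$,
$$\mathbb E_0[\mathcal L_{\omega(V)};\,\Gamma(V)\ge y]=\sum_\omega\mathbb P_\omega\big(\omega(V)=\omega,\ \Gamma(V)\ge y\big)=\int_{\Gamma(v)\ge y}\prod_if_{\omega(v)}(v_i)\,dv\le e^{-y}.\tag{16}$$
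We show that $\Gamma(V)$ is large, while $n$ cycles cannot make $\mathcal L_{\omega(V)}$ small.

Under $\mathbb P_0$, the $V_i$ are i.i.d. with density $f_0$. Each $s_j(V)$ has mean zero, variance $b$ of order $B/J$, and fourth moment at most $b+3b^2$. Hölder's inequality gives $\mathbb E_0|s_j(V)|\ge b/\sqrt{1+3b}$. Hence $\mathbb E_0\sum_j|s_j(V)|\ge c\sqrt{kB}$.

Changing one $V_i$ changes $\sum_j|s_j(V)|$ by at most 2. By the Efron–Stein inequality, this sum has variance at most $2B$. Since $k\to\infty$, there is a $c_1>0$, independent of $t$, such that
$$\mathbb P_0\big(\Gamma(V)\ge c_1\lambda(t)\big)\to1.\tag{17}$$

Next, put $Z_{j,\pm}=\sum_{i\le T\wedge n}\Delta_{j,\pm1}(\theta_i)e_i$ and $Z_*^2=\sum_j(Z_{j,+}^2+Z_{j,-}^2)$. Disjointness of the supports gives $\mathbb E_0[Z_*^2]\le2n\Delta^2$. On $\{T\le n\}$, (13) and the Cauchy–Schwarz inequality give
$$\log\mathcal L_{\omega(V)}\ge-\sqrt k\,Z_*-n\Delta^2/2.$$
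By (15), $kn\Delta^2=C^2\tau^2kB\cdot n/(BJ^2)\to0$. The right side therefore tends to zero in probability, so $\mathbb P_0(T\le n,\ \mathcal L_{\omega(V)}<1/2)\to0$.

Combining this with (16) and (17) yields
$$\limsup_{B\to\infty}\mathbb P_0(T\le n_B)\le2e^{-c_1\lambda(t)}.$$
The left side does not depend on $t$, and $\lambda(t)\to\infty$ as $t\downarrow0$. ∎

### A.7 Proof of Proposition 1

Run the basic sampler $B$ times with $S=B$ and $h=B^{-1/(2\beta)}/L$. Lemma 2 and the tail bound give
$$\int(g/f-1)^2f=\mathcal O(h^{2\beta}+B^{-2})=o(1/B).$$
Hence $g^{\otimes B}$ and $f^{\otimes B}$ are at total variation distance $o(1)$. The expected cost is $\mathcal O(B^{1+1/\beta+7\varepsilon})$. Stopping with an arbitrary output after $B^{1+1/\beta+8\varepsilon}$ cycles adds $o(1)$ to the distance.

For the lower bound, compare $\mathbb P_0$ with $\mathbb P_\omega$, where $\omega=(1,\dots,1)$ and $J=\lceil tB^{1/(2\beta)}\rceil$. The statistic $\sum_js_j$ has mean zero under $f_0^{\otimes B}$ and mean at least $cB\tau$ under $f_\omega^{\otimes B}$. Its variance is at most $B$ under both. By Chebyshev's inequality, the two targets are at distance at least $1-Ct^{2\beta}-o(1)$.

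With $n=o(B^{1+1/\beta})$ cycles, the Kullback–Leibler divergence between the two transcripts is at most $n\Delta^2/2\to0$. By Pinsker's inequality, the two output laws are at distance $o(1)$. One of them is therefore at distance at least $(1-Ct^{2\beta})/2-o(1)$ from its target. Let $t\downarrow0$. ∎
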